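\documentclass[11pt]{scrartcl}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}

\title{Simpler Proofs for Computing Small Agreeable Sets of Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A set of items is \emph{agreeable} to a group if no member strictly prefers its complement. Manurangsi and Suksompong (2017) gave nearly tight bounds on how small an agreeable set can be found efficiently, in three models of preferences. We give simpler proofs of their upper bounds in two of these models, with no outside theorem used as a black box. For $n$ agents with responsive preferences who reveal only their rankings of $m$ items, we find an agreeable set of size at most $\frac m2+\frac n2\sqrt m$ by computing one second moment. For nonnegative additive utilities, we obtain a $(4\ln n+8)$-approximation by restarting a greedy procedure, where earlier proofs solve and round a linear program with exponentially many constraints. Both algorithms are deterministic and run in polynomial time. For completeness, we also include the known short arguments for the value oracle model and for hardness of approximation.
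\end{abstract}

\section{Introduction}

When a group shares a single bundle of indivisible items, its members may disagree about what the bundle should contain. A modest requirement, introduced by Suksompong \cite{Suksompong16}, is that the bundle be \emph{agreeable}: nobody would rather have the items that were left out. Taking everything meets this requirement, so the question is how little the group can take.

Manurangsi and Suksompong \cite{ManurangsiSu17} answered this question for polynomial time algorithms. Their main result consists of three nearly tight bounds, for ordinal preferences on single items, for value oracles, and for additive utilities. The value oracle bounds have short direct proofs, while the other two upper bounds are derived from substantial theorems in probability and optimization. Our contribution is to prove these two upper bounds from scratch. Throughout, $n$ is the number of agents and $m$ the number of items.

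In Section~\ref{sec:ordinal}, preferences are responsive and only the rankings of single items are known. For constant $n$, Theorem~1 of \cite{ManurangsiSu17} gives a necessarily agreeable set of size $\frac m2+O(\sqrt{m\log\log m})$. Its proof takes a random set, controls all prefixes of all rankings through the law of the iterated logarithm and a union bound, and then repairs the set. A separate argument, based on the Erd\H{o}s--Szekeres theorem, gives $\frac m2+o(m)$ deterministically. We keep their idea of repairing a random set, but let each agent add an item only at the moment she needs it. The cost can then be read off from the \emph{endpoint} of a reflected random walk, so no tail bound, maximal inequality, or union bound is required. This gives $\frac m2+\frac n2\sqrt m$ deterministically for all $n$ and $m$, which implies both results. We do not recover the sharper bound of $\frac m2+O(\log m)$ for constant $n$, which was obtained later \cite{ManurangsiSu19} from Bohus's theorem on the discrepancy of permutations \cite{Bohus90}.

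Next, in Section~\ref{sec:general}, we record the value oracle bounds for monotonic preferences. These arguments come from \cite{ManurangsiSu17,ManurangsiSu19}, and we claim no simplification of them.

Finally, in Section~\ref{sec:additive}, utilities are nonnegative and additive. Here the $O(\ln n)$-approximation of \cite{ManurangsiSu17} is an application of a theorem of Kolliopoulos and Young \cite{KolliopoulosYo05} on covering integer programs. The proof of that theorem adds exponentially many knapsack cover inequalities \cite{CarrFlLe00} to a linear relaxation, applies the ellipsoid method, and derandomizes a randomized rounding of the solution. Chekuri and Quanrud \cite{ChekuriQu19} gave a simple rounding scheme with a better ratio, together with a fast solver, but still use this relaxation and a Chernoff bound. The plain greedy algorithm is no substitute, as its ratio depends on the magnitudes of the utilities \cite{Dobson82}. We show that it suffices to restart a greedy procedure whenever it stalls, remembering one counter per item. The ratio is $4\ln n+8$, and the analysis uses only averaging and a harmonic sum. We close the section with the matching hardness result of \cite{ManurangsiSu17}, whose reduction we leave unchanged.

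\section{Preliminaries}

Let $S$ be a set of $m\geq 1$ items. Each agent $i\in\{1,\dots,n\}$ has a complete and transitive preference $\succeq_i$ over the subsets of $S$. All preferences are \emph{monotonic}: adding an item to a set never makes it worse.

\begin{definition}
A set $T\subseteq S$ is \emph{agreeable to agent $i$} if $T\succeq_i S\setminus T$. It is \emph{agreeable} if this holds for every agent.
\end{definition}

By monotonicity, $S$ is agreeable, and a set that is agreeable to an agent remains so when it is enlarged. The \emph{optimum} is the smallest size of an agreeable set. An \emph{$\alpha$-approximation algorithm} returns an agreeable set of size at most $\alpha$ times the optimum.

\begin{definition}
A monotonic preference is \emph{responsive} if a set never becomes worse when one of its items is exchanged for a weakly preferred item from outside the set. Given an agent's ranking of single items, possibly with ties, a set is \emph{necessarily agreeable} to her if it is agreeable under every responsive preference consistent with that ranking.
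\end{definition}

The following criterion is due to Suksompong \cite{Suksompong16}. We include its proof.

\begin{lemma}
\label{lem:prefix}
List the items from best to worst for some agent, breaking ties arbitrarily. If $T$ contains at least half of the items in every prefix of the list, then $T$ is necessarily agreeable to her.
\end{lemma}

\begin{proof}
Let $t_1,t_2,\dots$ be the items of $T$ and $c_1,c_2,\dots$ those of $S\setminus T$, both in list order. The prefix ending at $c_j$ contains at least $j$ items of $T$, so $t_j$ exists and precedes $c_j$. Starting from $S\setminus T$, exchange each $c_j$ for $t_j$ in turn, and then add the rest of $T$. We arrive at $T$, and under a responsive preference no step makes the set worse.
\end{proof}

\section{Ordinal Preferences on Single Items}
\label{sec:ordinal}

In this section, the input consists of one ranking of the items per agent. The following theorem contains Theorems~1 and~2 of \cite{ManurangsiSu17}.

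\begin{theorem}
\label{thm:ordinal}
For any $n$ rankings of $m$ items, some set of size at most $\frac m2+\frac n2\sqrt m$ is necessarily agreeable to all agents. Such a set can be computed deterministically in time polynomial in $n$ and $m$.
\end{theorem}

\begin{proof}
Give the items independent uniform signs $\pm1$, and let $R$ be the set of items with sign $+1$. Each agent separately reads her list from best to worst, keeping some items and dropping the others. Her \emph{lead} is the number of items kept so far minus the number dropped. She keeps an item if it belongs to $R$ or if her lead is currently zero. Let $T_i\supseteq R$ be the set kept by agent $i$. No lead is ever negative, so by Lemma~\ref{lem:prefix}, $T=T_1\cup\dots\cup T_n$ is necessarily agreeable to everyone.

Fix an agent $i$. Let $X_k$ be the sign of her $k$th item and $L_k$ her lead after $k$ items. Then
\[
L_0=0,\qquad L_k=|L_{k-1}+X_k|.
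\]
As $X_k$ is independent of $L_{k-1}$, squaring gives $\E[L_k^2]=\E[L_{k-1}^2]+1$. Hence $\E[L_m^2]=m$ and $\E[L_m]\leq\sqrt m$. Since $|T_i|=(m+L_m)/2$ and $\E|R|=m/2$, the agent adds at most $\sqrt m/2$ items to $R$ in expectation. Thus
\[
Z:=|R|+\sum_{i=1}^n\bigl(|T_i|-|R|\bigr)
\]
satisfies $|T|\leq Z$ and $\E[Z]\leq\frac m2+\frac n2\sqrt m$, which proves existence.

To compute the set, fix the signs one by one, each time choosing a value that does not increase the conditional expectation of $Z$. This expectation is easy to evaluate. Whichever signs have been fixed, the recurrence gives the distribution of $L_k$ on $\{0,\dots,m\}$ from that of $L_{k-1}$, and all probabilities involved are multiples of $2^{-m}$.
\end{proof}

The identity $\E[L_m^2]=m$ for the reflected walk is classical, as is the method of conditional expectations used in the last paragraph. The term $\frac m2$ is unavoidable, because every ranking is consistent with additive utilities that are almost equal on all items.

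\section{General Preferences}
\label{sec:general}

In this section, each preference is represented by a monotonic utility function, which the algorithm can evaluate on sets of its choice. We begin with the algorithm of \cite{ManurangsiSu19}, which improves on the ratio $O(m\ln\ln m/\ln m)$ of \cite{ManurangsiSu17}.

\begin{theorem}[\cite{ManurangsiSu19}]
In the value oracle model with $m\geq 2$, there is a deterministic polynomial time $\lceil m/\log_2 m\rceil$-approximation algorithm.
\end{theorem}

\begin{proof}
Split $S$ into $\lceil\log_2 m\rceil$ parts of size at most $\lceil m/\log_2 m\rceil$. Test each of the fewer than $2m$ unions of parts, and return the smallest agreeable one. If $O$ is an optimal set, then at most $|O|$ parts meet $O$, and their union is agreeable.
\end{proof}

The lower bound hides a small agreeable set where the queries are unlikely to find it.

\begin{theorem}[\cite{ManurangsiSu17}]
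Let $c>0$ and let $m$ be sufficiently large in terms of $c$. Suppose that a possibly randomized algorithm makes at most $m^{c/8}$ queries and always returns an agreeable set. Then on some instance with one agent, its expected output size exceeds $m/(c\ln m)$ times the optimum.
\end{theorem}

\begin{proof}
Let $k=\lceil\log_2(2m^{c/8})\rceil$, and let $P$ be the set of items obtained in $k$ independent uniform draws from $S$. Let $g(T)$ be $1$ if $|T|\geq m/2$ and $0$ otherwise. Let $f_P(T)$ be $1$ if $P\subseteq T$ and $g(T)$ otherwise. Both functions are monotonic. The optimum is at least $m/2$ for $g$ and at most $k$ for $f_P$.

Fix the algorithm's random bits and run it on $g$. A query $Q$ of this run has $f_P(Q)\neq g(Q)$ only if $|Q|<m/2$ and $P\subseteq Q$, which has probability at most $2^{-k}$. So with probability at least $1/2$, the run on $f_P$ is identical and returns at least $m/2$ items. Averaging over the random bits, we find a set $P$ for which the expected output size is at least $m/4$. Finally, $4k\leq\frac c2\log_2m+8<c\ln m$ for large $m$.
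\end{proof}

\section{Additive Utilities}
\label{sec:additive}

In this section, agent $i$ has a nonnegative rational utility $u_i(x)$ for each item $x$. For any function $f$ on items, we write $f(A)=\sum_{x\in A}f(x)$. A set $A$ is then agreeable to agent $i$ exactly when $u_i(A)\geq u_i(S)/2$. The following theorem contains Theorem~9 of \cite{ManurangsiSu17}.

\begin{theorem}
\label{thm:additive}
For $n$ agents with nonnegative additive utilities, there is a deterministic polynomial time $(4\ln n+8)$-approximation algorithm.
\end{theorem}

The idea is that a greedy procedure can stall only if much of the value it has collected comes from items of an optimal set. When it stalls, we therefore give credit to the collected items and start again. Items with enough credit are included from the outset in later rounds.

Given a positive integer $k$, which is a guess for the optimum, we start every item with credit $0$ and perform at most $4k$ rounds of the following form.
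\begin{enumerate}
\item Let $H$ be the set of items with credit at least $1$, and let $T=\emptyset$. For each agent $i$ whose remaining need $r_i=u_i(S)/2-u_i(H)$ is positive, put
\[
a_i(x)=\begin{cases}\min\{1,\,u_i(x)/r_i\}&\text{if }x\notin H,\\ 0&\text{if }x\in H.\end{cases}
\]
\item Let $U$ be the set of agents to whom $H\cup T$ is not agreeable. If $U=\emptyset$, output $H\cup T$ and halt. Otherwise, give each item $x$ the \emph{score} $s(x)=\frac1{|U|}\sum_{i\in U}a_i(x)$.
\item If some item outside $T$ has score at least $\frac1{2k}$, add one such item to $T$ and return to Step~2. Otherwise the round \emph{fails}: increase the credit of each $x\in T$ by its current score, and end the round.
\end{enumerate}

The truncated values $a_i$ are the coefficients of the knapsack cover inequalities \cite{CarrFlLe00}, and $H$ plays the role of the pinned variables in \cite{KolliopoulosYo05}. Kolliopoulos and Young \cite[Section~3.2]{KolliopoulosYo05} considered enlarging the pinned set repeatedly, and pointed out the difficulty of comparing its cost with the optimum. Our credits provide this comparison, in the spirit of local ratio arguments \cite{BarYehudaEv85,KoufogiannakisYo13}. The bound on $|T|$ below follows the usual analysis of greedy set cover \cite{Chvatal79}.

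\begin{proof}[Proof of Theorem~\ref{thm:additive}]
If the empty set is agreeable, return it. Otherwise, run the procedure afresh for $k=1,2,\dots$ until it produces an output, which is agreeable by Step~2. Observe that in every round, for each agent with $r_i>0$ and each $A\subseteq S$,
\begin{equation}
\label{eq:cover}
H\cup A\text{ is agreeable to agent }i\quad\Longleftrightarrow\quad a_i(A)\geq1.
\end{equation}
Indeed, both sides hold if some $x\in A\setminus H$ has $u_i(x)\geq r_i$, and otherwise $a_i(A)=u_i(A\setminus H)/r_i$.

First, we show that there is an output when $k=|O|$ for an optimal set $O$. At the moment a round fails, \eqref{eq:cover} gives $s(O)\geq1$, while Step~3 gives $s(O\setminus T)\leq k\cdot\frac1{2k}=\frac12$. So the items of $O$ gain total credit $s(O\cap T)\geq\frac12$. After $4k$ failures they would hold total credit at least $2k$. This is impossible: every credit stays below $2$, since scores are at most $1$ and items of $H$ have score $0$.

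Next, we show that for any $k$, an output has size at most $(4\ln n+8)k$. At the moment a round fails, \eqref{eq:cover} gives $a_i(T)<1$ for all $i\in U$, so the round hands out total credit $s(T)<1$. Hence $|H|\leq4k$. In the successful round, $U$ shrinks to the empty set. Number its initial members $1,2,\dots$ in reverse order of departure, breaking ties arbitrarily, so that $|U|\geq i$ as long as $i\in U$. The items added while $i\in U$ have total $a_i$-value less than $2$, because this total is below $1$ before the last of them is added. Agent $i$ therefore contributes at most $2/i$ to the sum of the scores that the items of $T$ had when they were added. Each of these scores is at least $\frac1{2k}$, so
\[
\frac{|T|}{2k}\leq\sum_{i=1}^n\frac2i\leq2(\ln n+1).
\]
This gives $|H\cup T|\leq(4\ln n+8)k$. As we halt with $k\leq|O|$, the ratio follows.

Finally, there are at most $m$ guesses, $4m$ rounds per guess, and $m$ additions per round. The values $a_i(x)$ are computed directly from the input and $H$, and each credit is a sum of at most $4mn$ terms of the form $a_i(x)/|U|$. All numbers thus have polynomial length, and the running time is polynomial.
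\end{proof}

The ratio is best possible up to a constant factor unless $\mathrm{P}=\mathrm{NP}$. For completeness we give the reduction of \cite{ManurangsiSu17}, which starts from the hardness of \textsc{Set Cover}. This is the only place where we rely on an outside theorem.

\begin{lemma}[\cite{DinurSt14}]
\label{lem:setcover}
For every fixed $\varepsilon\in(0,1)$, approximating \textsc{Set Cover} on a ground set of $n$ elements within a factor of $(1-\varepsilon)\ln n$ is NP-hard.
\end{lemma}

\begin{theorem}[\cite{ManurangsiSu17}]
For every fixed $\delta\in(0,1)$, achieving approximation ratio $(1-\delta)\ln n$ for additive utilities is NP-hard when $n$ is part of the input.
\end{theorem}

\begin{proof}
Take a \textsc{Set Cover} instance with optimum $\tau$. We may assume $\tau\geq1/\delta$, as smaller covers can be found by exhaustive search. Create an item for each set, one extra item $t$, and an agent for each element. If an element lies in $d\geq1$ sets, its agent values each of these sets at $1$, the item $t$ at $d-1$, and all other items at $0$. A bundle is agreeable to her exactly when it is worth at least $d$. Thus every agreeable set contains a cover, and every cover together with $t$ is agreeable. A $(1-\delta)\ln n$-approximation therefore yields a cover of size at most $(1-\delta)(\tau+1)\ln n\leq(1-\delta^2)\tau\ln n$, and Lemma~\ref{lem:setcover} applies.
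\end{proof}

\section{Conclusion}

We have given direct proofs of the ordinal and additive upper bounds of \cite{ManurangsiSu17}. The first follows from the second moment of a reflected walk, and the second from a greedy procedure that assigns credit when it stalls.

Two questions seem natural. For a constant number of rankings, is there an equally direct proof of the bound $\frac m2+O(\log m)$ from \cite{ManurangsiSu19}? For additive utilities, can a greedy procedure with restarts attain the ratio $(1+o(1))\ln n$ that is known through linear programming \cite{ChekuriQu19}?

\begin{thebibliography}{99}

\bibitem{BarYehudaEv85}
R.~Bar-Yehuda and S.~Even.
A local-ratio theorem for approximating the weighted vertex cover problem.
\emph{Annals of Discrete Mathematics}, 25:27--46, 1985.

\bibitem{Bohus90}
G.~Bohus.
On the discrepancy of 3 permutations.
\emph{Random Structures \& Algorithms}, 1(2):215--220, 1990.

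\bibitem{CarrFlLe00}
R.~D. Carr, L.~K. Fleischer, V.~J. Leung, and C.~A. Phillips.
Strengthening integrality gaps for capacitated network design and covering problems.
In \emph{Proceedings of SODA}, 2000.

\bibitem{ChekuriQu19}
C.~Chekuri and K.~Quanrud.
On approximating (sparse) covering integer programs.
In \emph{Proceedings of SODA}, 2019. arXiv:1807.11538.

\bibitem{Chvatal79}
V.~Chv\'atal.
A greedy heuristic for the set-covering problem.
\emph{Mathematics of Operations Research}, 4(3):233--235, 1979.

\bibitem{DinurSt14}
I.~Dinur and D.~Steurer.
Analytical approach to parallel repetition.
In \emph{Proceedings of STOC}, pages 624--633, 2014.

\bibitem{Dobson82}
G.~Dobson.
Worst-case analysis of greedy heuristics for integer programming with nonnegative data.
\emph{Mathematics of Operations Research}, 7(4):515--531, 1982.

\bibitem{KolliopoulosYo05}
S.~G. Kolliopoulos and N.~E. Young.
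Approximation algorithms for covering/packing integer programs.
\emph{Journal of Computer and System Sciences}, 71(4):495--505, 2005.

\bibitem{KoufogiannakisYo13}
C.~Koufogiannakis and N.~E. Young.
Greedy $\Delta$-approximation algorithm for covering with arbitrary constraints and submodular cost.
\emph{Algorithmica}, 66(1):113--152, 2013.

\bibitem{ManurangsiSu17}
P.~Manurangsi and W.~Suksompong.
Computing an approximately optimal agreeable set of items.
In \emph{Proceedings of IJCAI}, pages 338--344, 2017. Theorem numbers refer to arXiv:1705.02748.

\bibitem{ManurangsiSu19}
P.~Manurangsi and W.~Suksompong.
Computing a small agreeable set of indivisible items.
\emph{Artificial Intelligence}, 268:96--114, 2019.

\bibitem{Suksompong16}
W.~Suksompong.
Assigning a small agreeable set of indivisible items to multiple players.
In \emph{Proceedings of IJCAI}, pages 489--495, 2016.

\end{thebibliography}

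\end{document}
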